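# On the Dimension of Exact Semidefinite Descriptions of the Convex Hull of an Orthogonal Similarity Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Wolkowicz characterized the convex hull of the orthogonal similarity set of a symmetric $n\times n$ matrix $B$ by majorization. They used part of this characterization in an $O(n^2)$ variable relaxation of the quadratic assignment problem. We study the cost of imposing all of it.

For every nonscalar $B$ and every $p$, we give an exact description with at most $p$ auxiliary matrices. Whenever its largest block has order above $n$, that order is optimal among matrix liftings, exactly for odd $n$ and within a factor of two for even $n$. If $B$ has distinct eigenvalues and $p<\lfloor n/2\rfloor$, the order is $\binom{n}{\lfloor n/2\rfloor-p}$.

For distinct eigenvalues we also prove two cubic lower bounds, both sharp up to constants. If the variables represent quadratic functions of the orthogonal matrix and all blocks have order at most $n^2/100$, then $\Omega(n^3)$ variables are needed, however many blocks are used. With no restriction on the description, its blocks have at least $(n^3-n)/12$ entries in total.

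**Keywords:** Quadratic assignment problem, semidefinite programming, majorization, matrix lifting, extended formulations.

# 1 Introduction

The quadratic assignment problem with symmetric data $A,B$ is

$$(\boldsymbol{QAP})\qquad \min\ \operatorname{trace}(AXBX^T+CX^T),\quad X \text{ an } n\times n \text{ permutation matrix}.$$

Its objective becomes linear once $XBX^T$ is replaced by a variable $Y$. This variable lies in the orthogonal similarity set $\mathcal O(B)=\{XBX^T:X\in\mathcal O\}$, where $\mathcal O$ is the orthogonal group. Ding and Wolkowicz [3, Theorem 2.1] showed that $Y\in\operatorname{conv}\mathcal O(B)$ if and only if the eigenvalues of $B$ majorize those of $Y$.

To stay within $O(n^2)$ variables, they kept only $n-1$ linear consequences of this condition. Xia [16] expressed the whole condition by semidefinite constraints, using about $n^3/2$ variables.

We sharpen the characterization by determining how large an exact description has to be. When $B$ has $n$ distinct eigenvalues, the results are as follows. The classes of descriptions are defined in Section 1.2.

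1. **Matrix liftings**, the type used in [3]. With $p\le\lfloor n/2\rfloor-2$ auxiliary matrices, the least possible order of the largest block is $\binom n{\lfloor n/2\rfloor-p}$, up to a factor of two when $n$ is even. With $\lfloor n/2\rfloor-1$ matrices, blocks of order $n$ suffice. This takes about $n^3/4$ variables, and the constant $1/4$ is optimal among orthogonally invariant descriptions with blocks of subexponential order.
2. **Quadratic liftings**, with no symmetry assumed and any number of blocks. These need either $\Omega(n^3)$ variables or a block of order $\Omega(n^2)$.
3. **Arbitrary descriptions.** The least total number of entries in the blocks lies between $(n^3-n)/12$ and $n^3$.

The theorems below also cover repeated eigenvalues.

## 1.1 Outline

Section 1.2 fixes the terminology and Section 1.3 discusses earlier work. Section 2 treats matrix liftings (Theorem 2.1) and quadratic liftings (Theorem 2.2). Section 3 treats arbitrary descriptions (Theorem 3.1). Section 4 lists what remains open.

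## 1.2 Notation and Preliminaries

The space $\mathcal S^n$ of real symmetric matrices carries the trace inner product. Throughout, $B$ is not a multiple of $I$. After an orthogonal change of basis,

$$B=\operatorname{Diag}(b),\qquad b_1\ge\dots\ge b_n,\qquad \beta_k:=b_1+\dots+b_k.$$

An index $k$ is a *gap* if $b_k>b_{k+1}$. All projections are orthogonal. For $X\in\mathcal O$ with columns $x_i$, put $Q_k=Q_k(X):=\sum_{i\le k}x_ix_i^T$.

By Ky Fan's maximum principle [12], the theorem of [3] says that $Y\in\operatorname{conv}\mathcal O(B)$ if and only if

$$\operatorname{trace}Y=\beta_n,\qquad \langle P,Y\rangle\le\beta_k\quad\text{for all projections } P\text{ of rank } k,\ 1\le k<n. \tag{1.1}$$

**Definition 1.1** A *description* of $\operatorname{conv}\mathcal O(B)$ is a system

$$\mathcal F=\{w=(Y,z)\in\mathcal A:\ L_i(w)\succeq0,\ i=1,\dots,r\}$$

whose image under $(Y,z)\mapsto Y$ equals $\operatorname{conv}\mathcal O(B)$. Here $\mathcal A$ is an affine subspace of $\mathbb R^N$, and the *blocks* $L_i:\mathcal A\to\mathcal S^{m_i}$ are affine maps. The description has $N$ *variables* and $\sum_im_i^2$ *entries*.

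We may assume that $\mathcal A$ is the affine hull of $\mathcal F$. We write $L=\bigoplus_iL_i$ and $m=\sum_im_i$, and denote the linear part of $L$ by $L'$.

**Definition 1.2** A description is

- a *matrix lifting with $p$ auxiliary matrices* if $z=(X,Z_1,\dots,Z_p)$ and there are $B_1,\dots,B_p\in\mathcal S^n$ with $(XBX^T,X,XB_1X^T,\dots,XB_pX^T)\in\mathcal F$ for all $X\in\mathcal O$;
- a *quadratic lifting* if there is a polynomial map $z(X)$ of degree at most two with $(XBX^T,z(X))\in\mathcal F$ for all $X\in\mathcal O$;
- *invariant* if $\mathcal O$ acts on $z$ by a continuous linear representation and $(Y,z)\mapsto(XYX^T,X\cdot z)$ preserves $\mathcal F$.

The first two notions restrict only what the variables represent. The constraints are arbitrary and need not involve $X$. The variables in [3] correspond to $p=1$ and $B_1=B^2$. The variables of the vector lifting [17] and of the eigenspace relaxation [2] represent polynomials of degree at most two in $X$, as do all their linear combinations.

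We use the following standard facts.

**(F1)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on $\mathcal O$, or on the manifold of projections of rank $k$, is $C^2$ on a dense open subset [4, Chapters 6 and 7].

**(F2)** A linear space of real $a\times a'$ matrices of rank at most $\rho$ has dimension at most $\rho\max\{a,a'\}$ (Flanders [7]).

## 1.3 Known Descriptions

Sanyal, Sottile and Sturmfels [15] call $\operatorname{conv}\mathcal O(B)$ a Schur–Horn orbitope. They describe it without auxiliary variables by the trace equation and the inequalities $Y^{[k]}\preceq\beta_kI$. Here $Y^{[k]}$ is the $k$th additive compound. It is symmetric of order $\binom nk$ and linear in $Y$, and its eigenvalues are the sums of $k$ eigenvalues of $Y$.

Ben-Tal and Nemirovski [1] instead use one auxiliary matrix for each $k$; see also Sanyal and Saunderson [14]. Xia's description [16], recorded in [3, Remark 2.2], is

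$$Y=\sum_ib_iY_i,\qquad\sum_iY_i=I,\qquad\operatorname{trace}Y_i=1,\qquad Y_i\succeq0 .$$

For distinct eigenvalues it has $n-2$ auxiliary matrices after elimination, and $n^3$ entries.

General lower bounds for semidefinite descriptions use dimension, chains of faces, algebraic degree, or the dimension of the set of extreme points [5, 10, 11]. We know of no published lower bound beyond $\Omega(n^2)$ on the number of variables or entries for distinct eigenvalues. Restrictions imposed by symmetry are studied in [6].

For the permutahedron, which is the diagonal section of our set, symmetric linear descriptions need quadratic size [13], whereas size $O(n\log n)$ is possible without symmetry [8]. Theorem 3.1 shows that, for distinct eigenvalues, no such saving in the number of entries occurs for $\operatorname{conv}\mathcal O(B)$.

# 2 Matrix Liftings and Quadratic Liftings

## 2.1 Faces of a Description

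Fix a description. For a projection $P$ of rank $k$, $1\le k<n$, the set

$$\mathcal F(P):=\{w\in\mathcal F:\langle P,Y\rangle=\beta_k\}$$

is a nonempty face of $\mathcal F$. Let $\Lambda(P)$ be the span of the differences of its points. Put

$$U_i(P):=\bigcap_{w\in\mathcal F(P)}\ker L_i(w),\qquad U(P):=\bigoplus_iU_i(P),$$

and let $\Pi_i(P)$ be the projection onto $U_i(P)$.

**Lemma 2.1**

1. *If $v\in\Lambda(P)$ and $u\in U(P)$, then $L'(v)u=0$.*
2. *There are $u_1,\dots,u_m\in U(P)$, each supported in a single block, such that*
$$\sum_\alpha u_\alpha^TL'(v)u_\alpha=-\langle P,M\rangle \tag{2.1}$$
*for every direction $v$ of $\mathcal A$ with $Y$-component $M$.*
3. *There is a linear map $\Psi_P$ with $\Psi_P\big((L_i(w)\Pi_i(P))_i\big)=PY(I-P)$ for all $w\in\mathcal A$.*

**Proof.** Item 1 is immediate.

For item 2, compress each $L_i$ to its range at a relative interior point of $\mathcal F$. Since $\mathcal A=\operatorname{aff}\mathcal F$, this removes only a kernel common to all of $\mathcal A$, and Slater's condition now holds. The minimum of $\beta_k-\langle P,Y\rangle$ on $\mathcal F$ is zero. Strong duality therefore gives $F_i\succeq0$ with

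$$\beta_k-\langle P,Y\rangle=\sum_i\langle F_i,L_i(w)\rangle\quad\text{on }\mathcal A.$$

Evaluating on $\mathcal F(P)$ shows that the range of $F_i$ lies in $U_i(P)$. Write each $F_i$ as a sum of $m_i$ terms $uu^T$ and take linear parts.

For item 3, first let $w\in\mathcal F(P)$. By (1.1), $P$ maximizes $\langle\cdot,Y\rangle$ over projections of rank $k$. The first order condition gives $PY(I-P)=0$.

Now let $w_0$ be a relative interior point of $\mathcal F(P)$, so that $\ker L_i(w_0)=U_i(P)$. Suppose $w\in\mathcal A$ satisfies $L_i(w)\Pi_i(P)=0$ for all $i$. For small $\epsilon$, both points $w_0\pm\epsilon(w-w_0)$ lie in $\mathcal F$, and hence in the face $\mathcal F(P)$. Thus $PY(I-P)$ vanishes at $w$.

The affine maps $w\mapsto(L_i(w)\Pi_i(P))_i$ and $w\mapsto PY(I-P)$ both vanish at $w_0$, and the second vanishes wherever the first does. So the second factors linearly through the first. ■

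**Lemma 2.2** *For a quadratic lifting there are $\bar w\in\mathbb R^N$ and linear maps $\Gamma_i:\mathcal S^n\to\mathbb R^N$, where $\Gamma_i(M)$ has $Y$-component $b_iM$, such that for all $X\in\mathcal O$ the point*

$$w(X):=\bar w+\sum_i\Gamma_i(x_ix_i^T)$$

*lies in $\mathcal F$ and has $Y$-component $XBX^T$. For a matrix lifting we can take*

$$\Gamma_i(M)=(v_{i0}M,\,0,\,v_{i1}M,\dots,v_{ip}M),\qquad v_i\in\mathbb R^{p+1},\quad v_{i0}=b_i.$$

**Proof.** Average the feasible points belonging to $XS$ over all diagonal sign matrices $S$. This removes the terms linear in $X$ and the products of entries from different columns. In a matrix lifting it replaces each $B_l$ by its diagonal part. ■

If $X'$ arises from $X$ by exchanging columns $i$ and $j$, then

$$w(X)-w(X')=(\Gamma_i-\Gamma_j)(x_ix_i^T-x_jx_j^T). \tag{2.2}$$

The matrices $xx^T-yy^T$, with $x,y$ orthonormal in a given subspace, span the traceless symmetric matrices supported on that subspace. In particular, $(\Gamma_i-\Gamma_j)(M)$ is a direction of $\mathcal A$ for every traceless $M$.

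We write $\mathcal T_P$ for the space of matrices $M_1+M_2$, where $M_1$ and $M_2$ are symmetric, traceless, and supported on the ranges of $P$ and $I-P$, respectively.

## 2.2 The Optimal Matrix Lifting

Let $n_1<\dots<n_{d-1}$ be the gaps, and put $n_0=0$ and $n_d=n$. With the eigenvalue $c_j:=b_{n_j}$ associate the integer interval

$$J_j:=\{n_{j-1},\dots,n_j\}.$$

For $p\ge0$, let $D=D(B,p)$ be the least integer $D\ge1$ such that the integers $k$ with $D<k<n-D$ can be covered by $J_1$, $J_d$ and at most $p$ other intervals $J_j$. Then $D\le n/2$. For distinct eigenvalues, $J_j=\{j-1,j\}$ and

$$D(B,p)=\max\{1,\lfloor n/2\rfloor-p\}.$$

Let $\mathcal J$ index the other intervals in such a cover, with $|\mathcal J|$ as small as possible. Writing $(\cdot)_+$ for the positive part of a symmetric matrix, consider the system

$$\begin{array}{ll}
\operatorname{trace}Y=\beta_n,&\\
Y^{[k]}\preceq\beta_kI,& 1\le k\le D\ \text{ or }\ n-D\le k<n,\\
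Z_j\succeq0,\quad Z_j\succeq Y-c_jI,\quad\operatorname{trace}Z_j=\operatorname{trace}(B-c_jI)_+,\quad& j\in\mathcal J.
\end{array}\tag{2.3}$$

Its ingredients come from [1] and [15]. The saving comes from fixing the shift at an eigenvalue of $B$, so that one matrix serves all of $J_j$. The main assertion is that other constraints cannot do better.

**Theorem 2.1** *Let $B$ be nonscalar, $p\ge0$ and $D=D(B,p)$.*

1. *The system (2.3) describes $\operatorname{conv}\mathcal O(B)$. It is a matrix lifting with at most $p$ auxiliary matrices and at most $n$ blocks, each of order at most $\binom nD$.*
2. *Suppose $D\ge2$. Every matrix lifting with at most $p$ auxiliary matrices, and any number of blocks, has a block of order at least $\binom nD$ if $n$ is odd, and at least $\frac12\binom nD$ if $n$ is even.*

**Proof.**

1. *The system is exact.* It is satisfied by $Y=XBX^T$ and $Z_j=X(B-c_jI)_+X^T$. Conversely, suppose it holds, and let $P$ be a projection of rank $k$.

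   If $k\le D$ or $k\ge n-D$, then $\langle P,Y\rangle\le\beta_k$ directly. The cases $k=1,n-1$ and the trace equation give $b_nI\preceq Y\preceq b_1I$, which settles $k\in J_1\cup J_d$. If $k\in J_j$ with $j\in\mathcal J$, then $\operatorname{trace}Z_j=\beta_k-kc_j$, and so
   $$\langle P,Y\rangle\le kc_j+\operatorname{trace}Z_j=\beta_k.$$
   Hence (1.1) holds.

   Any two consecutive integers in $[0,n]$ lie in a common interval $J_j$. Therefore $2|\mathcal J|\le n-2D$, and there are at most $n$ blocks. This proves item 1.

2. *An alternative for each $k$.* Take any matrix lifting, with vectors $v_i$ as in Lemma 2.2. Put
   $$V^-:=\operatorname{span}\{v_i-v_j:i,j\le k\},\qquad V^+:=\operatorname{span}\{v_i-v_j:i,j>k\}.$$
   Call $k$ *served* if some linear functional on $\mathbb R^{p+1}$ agrees with the zeroth coordinate on $V^-$ and vanishes on $V^+$. If $k$ is not served, then there is $\theta\in V^-\cap V^+$ with $\theta_0=1$.

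   In steps 3 and 4 we assume that $k$ is not served. For traceless $M$, set
   $$\Gamma(M):=(\theta_0M,0,\theta_1M,\dots,\theta_pM),\qquad\Theta(M)=\bigoplus_i\Theta_i(M):=L'(\Gamma(M)).$$

3. *The rank of $\Theta$ drops on every $\mathcal T_P$.* Let $P$ have rank $k$. Apply (2.2) with $Q_k(X)=P$ and with $i,j$ on the same side of $k$. Since $\theta$ lies in both $V^-$ and $V^+$, we get $\Gamma(\mathcal T_P)\subseteq\Lambda(P)$. Thus
   $$U(P)\subseteq\ker\Theta(M)\quad\text{for all }M\in\mathcal T_P .$$

   Let $f_i$ be a minor of $\Theta_i$ that is not identically zero and has the largest possible order. Take $f_i=1$ if $\Theta_i=0$. Then $\deg f_i\le m_i$.

   Suppose that no $f_i$ vanishes at some $M\in\mathcal T_P$. Then $\Theta(M)$ has maximal rank. This forces $u^T\Theta(M')u=0$ for all $u\in\ker\Theta(M)$ and all traceless $M'$. Otherwise a Schur complement shows that $\Theta(M+\epsilon M')$ has larger rank for small $\epsilon\ne0$.

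   Now (2.1) gives $\langle P,M'\rangle=0$ for all traceless $M'$, which is false. Hence $\prod_if_i$ vanishes on every $\mathcal T_P$.

4. *One block is large.* The matrices just considered are $X\operatorname{Diag}(a)X^T$, where $X\in SO(n)$ and $\sum_{j\le k}a_j=\sum_{j>k}a_j=0$. These parameters form a connected analytic manifold. So a single $f_i$ vanishes on every $\mathcal T_P$.

   Choose $X$ diagonalizing a traceless matrix at which $f_i\ne0$. Then $a\mapsto f_i(X\operatorname{Diag}(a)X^T)$ is a nonzero polynomial on $\{a:\sum_ja_j=0\}$. It vanishes on each hyperplane $\sum_{j\in S}a_j=0$ with $|S|=k$. Two different sets $S$ give the same hyperplane only if they are complementary. Therefore $m_i\ge\binom nk$ if $n\neq2k$, and $m_i\ge\frac12\binom nk$ if $n=2k$.

5. *Counting served indices.* Suppose that all blocks are smaller than item 2 asserts. By step 4, every integer in $[D,n-D]$ is served.

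   Cover those outside $J_1\cup J_d$ greedily. At stage $l$, take the least uncovered integer $k_l$, let $g_l$ be the least gap greater than $k_l$, and add the interval $J_j$ that ends at $g_l$. If there are $q$ stages, then
   $$g_0:=n_1<k_1<g_1<\dots<k_q<g_q.$$

   Consider the $q+1$ vectors
   $$\frac{v_g-v_{g+1}}{b_g-b_{g+1}},\qquad g=g_0,\dots,g_q.$$
   The functional serving $k_l$ equals $1$ on the first $l$ of them and $0$ on the rest. The zeroth coordinate equals $1$ on all of them. So they are linearly independent in $\mathbb R^{p+1}$, and $q\le p$.

   Thus $D-1$ also satisfies the covering condition, contrary to the minimality of $D$. ■

Table 1 compares the descriptions. If the eigenvalues are distinct and $p$ is fixed, as it is in [3], then an exact matrix lifting needs a block of order $\Omega(2^n/\sqrt n)$.

| Description | Auxiliary matrices | Largest block |
|---|---|---|
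| Compound matrices [15] | $0$ | $\binom n{\lfloor n/2\rfloor}$ |
| Xia [16] | $n-2$ | $n$ |
| (2.3), intermediate cases | $p$ | $\binom n{\lfloor n/2\rfloor-p}$ |
| (2.3), with $D=1$ | $\lfloor n/2\rfloor-1$ | $n$ |

Table 1: Exact descriptions when $B$ has distinct eigenvalues

**Corollary 2.1** *Fix $0<\epsilon<1/4$. Let $n$ be sufficiently large and let $B$ have distinct eigenvalues. Every invariant description with $\dim z\le(1/4-\epsilon)n^3$ has a block of order at least $2^{2\epsilon n-2}$. There is an invariant description with $n^3/4+O(n^2)$ variables and blocks of order $n$.*

**Proof.** The last claim is (2.3) with $D=1$. For the first claim, choose $(B,z_0)\in\mathcal F$. By averaging, we may assume that $z_0$ is fixed by all diagonal sign matrices.

We use the classification of the irreducible representations of $\mathcal O$ [9]. For large $n$, each one of dimension at most $n^3$ occurs in $(\mathbb R^n)^{\otimes j}$ or $\det\otimes(\mathbb R^n)^{\otimes j}$ for some $j\le3$. Indeed, each of the others has a weight $(1,\dots,1,0,\dots,0)$ with four or five ones, and so has dimension at least $\binom{\lfloor n/2\rfloor}4$.

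In these tensor spaces, the only vectors fixed by all sign matrices are scalars and diagonal matrices. So the nonzero components of $z_0$ lie in trivial representations and in copies of the traceless symmetric matrices. The number $p$ of these copies is at most $2\dim z/n^2\le(1/2-2\epsilon)n$.

Hence $X\cdot z_0$ is an affine function of $p$ matrices $XB_lX^T$. Substituting this affine function of $Z_1,\dots,Z_p$ for $z$ gives a matrix lifting with the same block orders. Apply Theorem 2.1, noting that $D\ge2\epsilon n-1$ and $\binom nD\ge2^D$. ■

## 2.3 Quadratic Liftings

One could try to save variables by keeping only selected entries of the lifted matrices, or selected linear combinations of entries. The next theorem limits every such attempt.

**Theorem 2.2** *Let $n\ge30$, and let $B$ have $g$ gaps in $[n/3,2n/3]$. A quadratic lifting whose blocks all have order at most $n^2/100$ has $N\ge gn^2/2000$ variables, regardless of the number of blocks. For distinct eigenvalues, $g\ge\lfloor n/3\rfloor$.*

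**Proof.** Put $\Delta_k:=\Gamma_k-\Gamma_{k+1}$. For a projection $P$ of rank $k$, let

$$\mathcal G(P):=\{M\in\mathcal T_P:\Delta_k(M)\in\Lambda(P)\},\qquad e(P):=\dim\mathcal T_P-\dim\mathcal G(P).$$

1. *The codimensions add up.* Fix $X\in\mathcal O$. Let $E_0:=\mathbb R^N$ and $E_k:=\Lambda(Q_1)\cap\dots\cap\Lambda(Q_k)$.

   Let $x,y$ be orthonormal in the range of $I-Q_k$. Apply (2.2) to an orthogonal matrix whose first columns are $x_1,\dots,x_{k-1},x,y$. This shows $\Delta_k(xx^T-yy^T)\in E_{k-1}$. So, among traceless matrices supported on that range, membership in $\mathcal G(Q_k)$ imposes at most $\dim E_{k-1}-\dim E_k$ conditions. These numbers sum to at most $N$.

   The same argument, with the columns taken in reverse order, handles matrices supported on the range of $Q_k$. Hence
   $$\sum_ke(Q_k(X))\le2N. \tag{2.4}$$

   The maps $X\mapsto Q_k(X)$ are continuous and open. It therefore suffices to show, for each gap $k\in[n/3,2n/3]$, that $e(P)>n^2/1000$ on a dense open set of projections of rank $k$.

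2. *Differentiating the kernel equations.* For traceless $M$, put $\Theta(M):=L'(\Delta_k(M))/(b_k-b_{k+1})$. Choose the vectors $u_\alpha=u_\alpha(P)$ of Lemma 2.1 semialgebraically. Then
   $$\sum_\alpha u_\alpha^T\Theta(M)u_\alpha=-\langle P,M\rangle,\qquad\text{and}\qquad\Theta(M)u_\alpha=0\ \text{ if }M\in\mathcal G(P). \tag{2.5}$$
   By (F1), the $u_\alpha$ and the projection onto $\mathcal G(P)$ are $C^2$ on a dense open set. Fix $P$ in this set and write $e=e(P)$.

   Let $\mathcal H$ be the space of matrices $\delta=P\delta(I-P)$, which we regard as $k\times(n-k)$ matrices. With $K=\delta^T-\delta$, the curve $P(t)=\exp(tK)P\exp(-tK)$ has initial velocity $\hat\delta:=\delta+\delta^T$. Let $\dot u_\alpha(\delta)$ be the derivative of $u_\alpha$ along this curve.

   Extend $M=M_1+M_2\in\mathcal G(P)$ to a differentiable curve $M(t)\in\mathcal G(P(t))$. Since $\exp(-tK)M(t)\exp(tK)\in\mathcal T_P$, we have
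   $$\dot M(0)=\widehat{H_M\delta}+R,\qquad H_M\delta:=M_1\delta-\delta M_2,\qquad R\in\mathcal T_P.$$
   Differentiating the second equation in (2.5) gives
   $$\Theta(M)\dot u_\alpha(\delta)+\Theta(\widehat{H_M\delta}+R)u_\alpha=0. \tag{2.6}$$

3. *A partial sum.* For $0\le j\le m$, define the traceless symmetric matrix $\Xi_j(\delta)$ by
   $$\langle\Xi_j(\delta),M'\rangle=-2\sum_{\alpha\le j}\dot u_\alpha(\delta)^T\Theta(M')u_\alpha\quad\text{for all traceless }M'.$$
   Define $T_j:\mathcal H\to\mathcal H$ by $T_j\delta:=P\,\Xi_j(\delta)(I-P)$. Then $T_0=0$, and $T_m$ is the identity by (2.5).

   Each $u_j$ lies in a single block, so $T_j-T_{j-1}$ has rank at most $n^2/100$. Since $\dim\mathcal H\ge2n^2/9$, we can fix $j$ such that $\nu:=\dim\ker T_j$ satisfies
   $$\frac{n^2}{12}\le\nu\le\frac{n^2}{12}+\frac{n^2}{100}.$$

   By (2.5), $\Xi_j(\delta)$ is always orthogonal to $\mathcal G(P)$. So the space $\mathcal H_0:=\{\delta:\Xi_j(\delta)\perp\mathcal T_P\}$ has codimension at most $e$ in $\mathcal H$. For $\delta'\in\mathcal H_0$, multiply (2.6) by $\dot u_\alpha(\delta')^T$ and sum over $\alpha\le j$. This gives
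   $$\langle T_j\delta',H_M\delta\rangle=\sum_{\alpha\le j}\dot u_\alpha(\delta')^T\Theta(M)\dot u_\alpha(\delta).$$
   The right side is symmetric in $\delta,\delta'$. Consequently, for $\kappa\in\mathcal H_0\cap\ker T_j$, the matrix $H_M\kappa$ is orthogonal to $T_j\mathcal H_0$. Thus
   $$\dim\{H_M\kappa:M\in\mathcal G(P)\}\le\nu+e. \tag{2.7}$$

4. *Counting dimensions.* Suppose $e\le n^2/1000$. The space $\mathcal H_0\cap\ker T_j$ has dimension at least $\nu-e$. By (F2) it contains a matrix $\kappa$ whose rank $\rho$ satisfies
   $$0.12\,n\le\frac{\nu-e}{2n/3}\le\rho\le\frac n2 .$$

   Let $M_1,M_2$ range over all symmetric matrices of orders $k$ and $n-k$. A singular value decomposition of $\kappa$ shows that the matrices $M_1\kappa-\kappa M_2$ fill a space of dimension at least
   $$\frac{\rho(\rho+1)}2+\rho(k-\rho)+\rho(n-k-\rho)\ge\rho\Big(n-\frac{3\rho}2\Big)\ge0.0984\,n^2.$$
   The last inequality follows from concavity in $\rho$.

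   Restricting to $\mathcal G(P)$ loses at most $e+2$ dimensions. Then (2.7) gives
   $$0.0984\,n^2\le\nu+2e+2\le0.0954\,n^2+2,$$
   which is false for $n\ge30$. Hence $e>n^2/1000$, and (2.4) completes the proof. ■

# 3 Arbitrary Descriptions

We now drop every assumption on the variables and count entries. The usual bound from a chain of faces [5, 10] records how the kernel grows along one chain. We use two chains, running from the two ends of the spectrum, and show that the kernel cannot grow slowly along both.

**Theorem 3.1** *Every description of $\operatorname{conv}\mathcal O(B)$ satisfies*

$$\sum_im_i^2\ \ge\ \frac12\sum_{k\text{ a gap}}k(n-k).$$

*If $B$ has distinct eigenvalues, the least possible number of entries lies between $(n^3-n)/12$ and $n^3$.*

**Proof.**

1. *Two chains of kernels.* For $X\in\mathcal O$, let $W_{ki}^-(X)$ and $W_{ki}^+(X)$ be the orthogonal complements in $U_i(Q_k)$ of
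   $$U_i(Q_k)\cap\sum_{l<k}U_i(Q_l)\qquad\text{and}\qquad U_i(Q_k)\cap\sum_{l>k}U_i(Q_l),$$
   respectively, where $1\le l<n$. Call their dimensions $a_{ki}^-$ and $a_{ki}^+$.

   The number $a_{ki}^-$ is the increase in dimension when $U_i(Q_k)$ is added to $\sum_{l<k}U_i(Q_l)$, and similarly for $a_{ki}^+$. Therefore
   $$\sum_k(a_{ki}^-+a_{ki}^+)\le2m_i. \tag{3.1}$$

2. *Test points.* Let $k$ be a gap and put $\gamma:=(b_k-b_{k+1})/2>0$. Form $B^{(k)}$ from $B$ by replacing the principal submatrix on the indices $k,k+1$ with
   $$\begin{pmatrix}b_k-\gamma&\gamma\\ \gamma&b_k-\gamma\end{pmatrix}.$$
   Then $Y_k(X):=XB^{(k)}X^T$ lies in $\mathcal O(B)$, and $\langle Q_l,Y_k(X)\rangle=\beta_l$ for all $l\ne k$.

   Choose $w_k(X)\in\mathcal F$ with $Y$-component $Y_k(X)$, semialgebraically in $X$. Put
   $$\omega_{ki}(X):=L_i(w_k(X))\,\Pi_i(Q_k).$$
   The matrix $L_i(w_k(X))$ annihilates $U_i(Q_l)$ for every $l\ne k$. Hence
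   $$\text{the row space of }\omega_{ki}(X)\text{ lies in }W_{ki}^-(X)\cap W_{ki}^+(X). \tag{3.2}$$
   By Lemma 2.1,
   $$\Psi_{Q_k}\big((\omega_{ki}(X))_i\big)=\gamma\,x_kx_{k+1}^T. \tag{3.3}$$

   By (F1), we can fix one $X$ near which all the $\omega_{ki}$ are $C^2$ and have constant rank. Now fix $k$, drop it from the subscripts, and put $P:=Q_k(X)$.

3. *A small space of matrices.* Let $\mathcal N_i$ consist of the $m_i\times m_i$ matrices $G$ such that
   $$v^TGu=0\quad\text{whenever}\quad v^T\omega_i(X)=0\ \text{ and }\ u\perp W_i^-(X)+W_i^+(X).$$
   Let $\rho$ be the rank of $\omega_i(X)$, and let $\tau:=\dim(W_i^-(X)+W_i^+(X))$. By (3.2), $\tau\le a_i^-+a_i^+-\rho$. Thus
   $$\dim\mathcal N_i=m_i^2-(m_i-\rho)(m_i-\tau)\le m_i(a_i^-+a_i^+). \tag{3.4}$$

4. *Mixed derivatives lie in this space.* Let $K$ and $K'$ be skew-symmetric and supported on the ranges of $P$ and $I-P$, respectively. Put $X(s,t):=\exp(sK)\exp(tK')X$ and $\omega_i(s,t):=\omega_i(X(s,t))$.

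   Along this family, $Q_l$ is independent of $s$ for $l\ge k$, and independent of $t$ for $l\le k$. So $W_i^+$ is independent of $s$, and $W_i^-$ is independent of $t$.

   Take $u,v$ as in step 3. By (3.2), the vector $h(s,t):=\omega_i(s,t)u$ vanishes on both coordinate axes. Thus $h$, $\partial_sh$ and $\partial_th$ vanish at the origin.

   Since $\omega_i$ has constant rank, $v$ extends to a $C^2$ family $v(s,t)$ with $v(s,t)^T\omega_i(s,t)=0$. At the origin we obtain
   $$0=\partial_s\partial_t\big(v(s,t)^Th(s,t)\big)=v^T(\partial_s\partial_t\omega_i)u .$$
   Hence $\omega_i$, $\partial_s\omega_i$, $\partial_t\omega_i$ and $\partial_s\partial_t\omega_i$, evaluated at the origin, all lie in $\mathcal N_i$.

5. *Conclusion.* We have $Q_k=P$ throughout the family, so the linear map in (3.3) is fixed. Differentiating (3.3) shows that $\Psi_P(\bigoplus_i\mathcal N_i)$ contains
   $$x_kx_{k+1}^T,\qquad(Kx_k)x_{k+1}^T,\qquad x_k(K'x_{k+1})^T,\qquad(Kx_k)(K'x_{k+1})^T.$$
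   As $K$ and $K'$ vary, these span all matrices of the form $PG(I-P)$. With (3.4) this gives
   $$k(n-k)\le\sum_im_i(a_{ki}^-+a_{ki}^+).$$
   Sum over the gaps and use (3.1) to obtain the first assertion.

   For distinct eigenvalues, $\sum_kk(n-k)=(n^3-n)/6$. The upper bound is given by Xia's description, or by (2.3) with $D=1$. ■

**Remark 3.1** If $B$ has $d$ distinct eigenvalues, then (2.3) with $p=d-2$ has at most $2(d-1)n^2$ entries. So the least number of entries is $\Theta(dn^2)$ whenever a fixed fraction of the gaps lies in $[\epsilon n,(1-\epsilon)n]$ for a fixed $\epsilon>0$. This includes all spectra with equal multiplicities.

# 4 Conclusion

For distinct eigenvalues, the majorization constraint of [3] can be imposed with blocks of order $n$ and about half as many variables as in [16]. No description has fewer than a cubic number of entries. Within quadratic liftings, adding more blocks of order $O(n)$ cannot bring the number of variables below cubic either. So the use of an approximation in [3] is unavoidable at the dimension chosen there.

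Our bounds concern exact descriptions only, and two questions remain open. We do not know whether a description that is neither invariant nor a matrix lifting can combine $o(n^3)$ variables with polynomial total order; Theorem 2.2 excludes this only for quadratic liftings with blocks of order at most $n^2/100$. Also, Theorem 3.1 does not match the upper bound $O(dn^2)$ when nearly all gaps are close to the ends of the spectrum, as happens for $B$ of low rank.

# References

[1] A. BEN-TAL and A. NEMIROVSKI. *Lectures on Modern Convex Optimization*. SIAM, Philadelphia, 2001.

[2] E. DE KLERK, R. SOTIROV, and U. TRUETSCH. A new semidefinite programming relaxation for the quadratic assignment problem and its computational perspectives. *INFORMS J. Comput.*, 27(2):378–391, 2015.

[3] Y. DING and H. WOLKOWICZ. A low-dimensional semidefinite relaxation for the quadratic assignment problem. *Math. Oper. Res.*, 34(4):1008–1022, 2009. Statement numbers refer to Research Report CORR 2006-22, version of April 2008.

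[4] L. VAN DEN DRIES. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[5] H. FAWZI, J. GOUVEIA, P.A. PARRILO, J. SAUNDERSON, and R.R. THOMAS. Lifting for simplicity: concise descriptions of convex sets. *SIAM Rev.*, 64(4):866–918, 2022.

[6] H. FAWZI, J. SAUNDERSON, and P.A. PARRILO. Equivariant semidefinite lifts and sum-of-squares hierarchies. *SIAM J. Optim.*, 25(4):2212–2243, 2015.

[7] H. FLANDERS. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37:10–16, 1962.

[8] M.X. GOEMANS. Smallest compact formulation for the permutahedron. *Math. Program.*, 153:5–11, 2015.

[9] R. GOODMAN and N.R. WALLACH. *Symmetry, Representations, and Invariants*. Springer, 2009.

[10] J. GOUVEIA, P.A. PARRILO, and R.R. THOMAS. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38(2):248–264, 2013.

[11] G. LI and K. SHU. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089, 2026.

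[12] A.W. MARSHALL and I. OLKIN. *Inequalities: Theory of Majorization and its Applications*. Academic Press, New York, 1979.

[13] K. PASHKOVICH. Tight lower bounds on the sizes of symmetric extensions of permutahedra and similar results. *Math. Oper. Res.*, 39(4):1330–1339, 2014.

[14] R. SANYAL and J. SAUNDERSON. Spectral polyhedra. arXiv:2001.04361, 2020.

[15] R. SANYAL, F. SOTTILE, and B. STURMFELS. Orbitopes. *Mathematika*, 57(2):275–314, 2011.

[16] Y. XIA. Convex hull of the orthogonal similarity set with applications in quadratic assignment problems. *J. Ind. Manag. Optim.*, 9(3):689–701, 2013.

[17] Q. ZHAO, S.E. KARISCH, F. RENDL, and H. WOLKOWICZ. Semidefinite programming relaxations for the quadratic assignment problem. *J. Comb. Optim.*, 2(1):71–109, 1998.
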